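\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.00in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\proto}{\textsc{CoreSelect}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Round Bounds for Distributed $k$-Selection\\ of Randomly Placed Elements on Every Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The distributed heap \textsc{Seap} of Feldmann and Scheideler relies on a protocol that selects the $k$th smallest of $\mathrm{poly}(n)$ randomly placed elements in $O(\log n)$ rounds, using an aggregation tree and de Bruijn routing.
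We determine, up to a constant factor and for every tree, the expected number of synchronous rounds that this task takes when messages travel only along tree edges.
Suppose that at most $m$ elements are placed uniformly at random on a tree with $n\le m$ nodes and diameter $D$, and that a message holds $b$ words of $O(\log m)$ bits.
Then the optimum is
\[
\Theta\Big(D+\sum_{i\ge 0:\ (2bD)^{2^i}\le m} h\big((2bD)^{2^i}\big)\Big),
\]
where $h(N)$ is the largest depth, below a centroid, of a node whose subtree has at least $n/N$ nodes.
The lower bound holds for all randomized bounded-error protocols, which may copy, move and encode elements freely.
For $m=\mathrm{poly}(n)$ and polylogarithmic $b$, a complete binary tree needs $\Theta(\log n)$ rounds, while other binary trees of logarithmic height need $\Theta(\log n\log\log n)$.
We also show that on any fixed bounded-degree network with $\mathrm{polylog}(m)$-bit messages, $O(\log n)$ rounds are possible only if $m\le\mathrm{poly}(n)$.
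\end{abstract}

\section{Introduction}

A distributed heap that serves $k$ deletions at once has to find its $k$th smallest element.
Feldmann and Scheideler~\cite{FS19} solve this problem for their heap \textsc{Seap} with a protocol called \textsc{KSelect}.
It handles polynomially many elements on $n$ nodes in $O(\log n)$ rounds w.h.p.
This is faster than one might expect.
For generic selection algorithms in networks of diameter $D$, Kuhn, Locher and Wattenhofer~\cite{KLW07} prove a worst-case lower bound of $\Omega(D\log_D n)$, which is $\Omega(\log^2 n/\log\log n)$ at logarithmic diameter.
Feldmann and Scheideler attribute the difference to the fact that their protocol copies and moves elements.

\textsc{KSelect} has three further advantages.
Its elements lie at random nodes, there are only polynomially many of them, and it can route as in a de Bruijn graph in addition to using its aggregation tree.
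Random placement is natural for a data structure, which decides where its elements go.
We therefore keep random placement, allow arbitrary operations on elements, and ask how much the topology and the number of elements matter.

For trees we answer this question up to a constant factor.
The number of candidates for the $k$th smallest element can be reduced from $N$ to $\sqrt N$ in a constant number of traversals of the tree.
As the candidates become rare, they can leave small subtrees without getting in each other's way, so later traversals are shorter.
We show that the total length of these shrinking traversals is the true complexity of the problem on every tree.

\subsection{Model}

The network is a fixed connected graph $G=(V,E)$ with $n\ge2$ nodes and diameter $D$.
Time proceeds in synchronous rounds.
In each round a node may send a message of at most $B$ bits over each incident edge.
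The message may depend in any way on the node's input, its random bits and the messages it received in earlier rounds.
Unlike in the overlay model of~\cite{FS19}, nodes cannot create edges by forwarding references.

Let $m\ge n$.
An adversary fixes a list of at most $m$ elements and a rank $k$ that does not exceed the length of the list.
Elements have priorities in $\{1,\dots,m^q\}$ for a constant $q\ge1$, and priorities may repeat.
Each element is then put at a uniformly random node, independently of the others.
A node knows $G$, $m$, $k$ and the multiset of priorities that it holds.
In the \emph{$k$-selection problem}, every node has to output the $k$th smallest priority, counted with multiplicity.
Probabilities and expectations refer to the placement and to the random bits, and guarantees must hold for every list and every $k$.

A \emph{word} consists of $O(\log m)$ bits, with a sufficiently large constant.
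The integer $b\ge1$ denotes the number of words in a message.
A \emph{$T$-round protocol with bounded error} stops after $T$ rounds and makes all outputs correct with probability at least $2/3$.
It may use shared randomness.

\subsection{Basic Notation}

Logarithms without a base are binary.
Let $G$ be a rooted tree.
Following~\cite{FS19}, we call the root the \emph{anchor}.
The anchor is a \emph{centroid} if the subtree of each of its children has at most $n/2$ nodes.
Every tree can be rooted in this way.

\begin{definition}\label{def:core}
For $N\ge1$, the \emph{core} $K(N)$ consists of the nodes whose subtree has at least $n/N$ nodes.
Its height is denoted by $h(N)$.
The \emph{scales} are the numbers $M_i=(2bD)^{2^i}$ for $i\ge0$, and
\[
\Phi=D+\sum_{i\ge0:\ M_i\le m}h(M_i).
\]
\end{definition}

A core is a subtree that contains the anchor and has at most $N$ nodes at each depth.
Cores grow with $N$, and $K(N)=G$ for $N\ge n$.
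In particular, $h$ is nondecreasing and at most $D$.

\subsection{Related Work}

Selection on trees was studied early by Frederickson~\cite{Fre83} and by Greenberg and Manber~\cite{GM87}.
For $n$ adversarially placed elements in a general network, Kuhn et al.~\cite{KLW07} give a randomized algorithm with $O(D\log_D n)$ rounds.
Their matching lower bound concerns a worst-case network, a worst-case placement and generic algorithms.
Logarithmic time is possible in complete networks~\cite{BF15,HSM15} and by gossip~\cite{HMS18}.
Santoro, Scheutzow and Sidney~\cite{SSS88} study the expected communication cost of selection for randomly distributed data.

The closest earlier work comes from data streams.
Guha and McGregor~\cite{GM09} select from a randomly ordered stream in $O(\log\log m)$ passes with polylogarithmic space.
Chakrabarti, Jayram and P\u{a}tra\c{s}cu~\cite{CJP08} prove that this number of passes is necessary.
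Chakrabarti, Cormode and McGregor~\cite{CCM08} prove a corresponding bound for two players who receive a random partition of the input.
Thus the doubly logarithmic behavior of selection on random inputs is known.
In the special case of two halves joined by one long path, with polylogarithmic $B$ and $D$, our lower bound is essentially their two-party bound multiplied by the length of the path.
In a general tree, however, each scale can have its own bottleneck, and the main task is to show that the costs of these bottlenecks add up.
Corollary~\ref{cor:examples}(3) gives a tree in which they lie in different branches.

Our lower bound is a round elimination argument~\cite{MNSW98} in the information-theoretic style of Sen and Venkatesh~\cite{SV08}.
Our protocol brackets the target between two pivots, as do Floyd and Rivest~\cite{FR75} and \textsc{KSelect}.
It computes the pivots by iterated medians of three, the \emph{remedian} of Rousseeuw and Bassett~\cite{RB90}.
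Haeupler, Mohapatra and Su~\cite{HMS18} also shift a quantile to the middle and then iterate medians of three.

Optimality on every individual network is known as universal optimality.
Haeupler, Wajc and Zuzic~\cite{HWZ21} achieve it for many problems on known topologies, up to polylogarithmic factors.
For selection, all bounds in question lie between $D$ and $D\log m$, so a finer analysis is needed.
We are not aware of an earlier constant-factor characterization for all trees.

\subsection{Our Contributions}

\begin{enumerate}
\item We present the protocol \proto{} (Section~\ref{sec:upper}).
On every rooted tree it selects among randomly placed elements in $O(\Phi)$ expected rounds, and its output is always correct.

\item We prove that on every tree, rooted at a centroid, protocols with bounded error need $\Omega(\Phi)$ rounds (Section~\ref{sec:lower}).
This remains true if messages are longer by a factor $\mathrm{polylog}(m)$.
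By Markov's inequality, the optimal expected time of an always correct protocol is therefore $\Theta(\Phi)$.

\item We derive limits on extensions of \textsc{KSelect} (Section~\ref{sec:consequences}).
A binary aggregation tree of logarithmic height does not by itself suffice for $O(\log n)$ rounds with polylogarithmic congestion.
On a fixed bounded-degree network with $\mathrm{polylog}(m)$-bit messages, $O(\log n)$ rounds require $m\le\mathrm{poly}(n)$.
For $D\ge3$ and $n\ge2D$, the worst case over all networks is $\Theta(D\log(2+\log_{2bD}m))$ rounds.

\item We show that the particular random tree built in~\cite{FS19} has $\Phi=O(\log n)$ with probability $1-o(1)$ when $m\le\mathrm{poly}(n)$ (Appendix~\ref{app:ldb}).
For elements placed uniformly on the nodes of that tree, expected logarithmic time thus needs neither de Bruijn routing nor a hash table.
\end{enumerate}

We make no attempt to optimize constants.

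\section{Preliminaries}

We first show how to approximate a quantile with polynomially small error in time proportional to the height of a tree.
The time must not depend on the number of elements.

\subsection{Median Tournaments}

An input item has \emph{level} $0$.
\emph{Combining} three items of level $i$ replaces them by their median, which gets level $i+1$.
An item of level $t$ is thus the value of a complete ternary tree of medians on $3^t$ distinct inputs.
We call $3^t$ its \emph{weight}.

\begin{lemma}\label{lem:tournament}
Let $N\ge1$ items be stored in numbered slots at the nodes of a rooted tree of height $h$, and let all nodes know $N$.
In at most $2h$ rounds, with two items per message, the anchor can obtain an item of level $t$ with $2^t\ge N^{0.23}/2$.
The value of $t$ and the pattern in which slots are combined depend only on the number of items at each node.
\end{lemma}

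\begin{proof}
Each node combines its own items and those received from its children, in a fixed order, until it has at most two items of each level.
If its highest level is then $t$, its items of lower level have total weight less than $3^t$.
So the highest level carries at least half of its weight, and its total weight is less than $3^{t+1}$.

If $\log_3N\le h$, a node of depth $d\ge1$ sends its leftover items of level $i$ to its parent in round $h-d+i+1\le2h$.
This is possible because all items of level at most $i$ from its children have arrived by round $h-d+i$.
No weight is lost, so the anchor collects weight $N$.

If $\log_3N>h$, a node of depth $d\ge1$ sends only its items of highest level, in round $h-d+1$.
Every node forwards at least half of its weight, so the anchor collects weight at least $N/2^h\ge N^{1-\log_32}$.

In both cases the highest level $t$ at the anchor satisfies $3^{t+1}>N^{1-\log_32}$.
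Since $(1-\log_32)\log_32>0.23$, we get $2^{t+1}\ge N^{0.23}$.
\end{proof}

\subsection{Pivots}

\begin{lemma}\label{lem:pivots}
Let a fixed set of $N$ distinct elements be placed independently, according to a common distribution, on a rooted tree of height $h$.
Let the anchor know $N$ and a rank $k\le N$.
In $O(h)$ rounds with one word per message, it can compute two pivots, possibly $\pm\infty$, such that the following holds with probability at least $1-8\exp(-N^{0.03}/2)$.
The closed interval between the pivots contains the element of rank $k$, and it contains at most $10N^{0.9}+1$ elements.
\end{lemma}

\begin{proof}
The anchor broadcasts $N$ and $k$.
Let $\delta=N^{-0.1}$.
For $p\in[\delta,1-\delta]$ we first find an element with rank in $[(p-2\delta)N,(p+2\delta)N]$.
Each node puts copies of its elements into its slots in random order.
If $p\le1/2$, each copy is independently replaced by $-\infty$ with probability $(1/2-p)/(1-p)$.
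Otherwise it is replaced by $+\infty$ with probability $(p-1/2)/p$.
Then we apply Lemma~\ref{lem:tournament}.

Condition on the number of elements at each node.
The assignment of elements to slots is then a uniformly random bijection.
We may generate it by giving the slots independent uniform labels in $[0,1]$ and assigning the elements in the order of the labels.
Medians depend only on the order, so we can analyze the tournament on the labels.
After the replacements, the items are independent and identically distributed.
On $[0,1]$ their distribution function is affine, has slope at least $1/2$, and takes the value $1/2$ at $p$.

Let $x_i$ be the probability that an item of level $i$ is at most $p-\delta$.
Then $x_0\le(1-\delta)/2$ and $x_{i+1}=3x_i^2-2x_i^3\le1/2$.
For $u_i=4x_i(1-x_i)$ this gives $u_{i+1}=u_i^2(3+u_i)/4\le u_i^2$.
Hence
\[
x_t\le u_t\le(1-\delta^2)^{2^t}\le\exp(-N^{0.03}/2).
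\]
The same bound holds for the probability that the result exceeds $p+\delta$.
By Hoeffding's inequality, except with probability $2\exp(-2\delta^2N)$, at least $(p-2\delta)N$ labels are at most $p-\delta$ and at most $(p+2\delta)N$ labels are at most $p+\delta$.
So the result has a rank in the desired range, except with probability $4\exp(-N^{0.03}/2)$.

For the lower pivot we use $p=k/N-3\delta$, or take $-\infty$ if this value is below $\delta$.
For the upper pivot we use $p=k/N+3\delta$, or take $+\infty$ if this value is above $1-\delta$.
If neither computation fails, the pivots enclose rank $k$, and every enclosed rank differs from $k$ by at most $5\delta N$.
\end{proof}

\section{Selection on Shrinking Cores}\label{sec:upper}

This section proves the upper bound.

\begin{theorem}\label{thm:upper}
On every rooted tree, \proto{} solves the $k$-selection problem for randomly placed elements with $b$ words per message.
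It is always correct and takes $O(\Phi)$ rounds in expectation.
\end{theorem}

\subsection{Protocol CoreSelect}

Each element receives a random tag from $\{1,\dots,m^4\}$.
Ties between priorities are broken by tags, and remaining ties by the original node and a local index.
The \emph{target} is the element of rank $k$ in the resulting order.

Let $N_j=m^{0.95^j}$ and $K_j=K(N_j^4)$, and let $c_0$ be a sufficiently large constant.
The protocol works in phases and maintains a set of \emph{candidates}.
At the start of phase $j$ the following invariant holds.
\begin{itemize}
\item[(a)] There are at most $N_j$ candidates. They are consecutive in the order and include the target.
\item[(b)] Each candidate is stored at the first node of $K_j$ on the path from its original node to the anchor.
\item[(c)] The anchor knows the number of candidates and the rank of the target among them.
\end{itemize}
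Since $K_0=G$, counting all elements establishes the invariant for $j=0$.
Algorithm~\ref{alg} lists the steps.
Only the nodes of $K_j$ take part in phase $j$, and all others wait for the final broadcast.

\begin{algorithm}[ht]
\caption{Protocol \proto}\label{alg}
\begin{algorithmic}[1]
\State Make every element a candidate and count the candidates
\For{$j=0,1,\dots$ as long as $N_j>\max\{2bD,c_0\}$}
  \If{there are more than $N_{j+1}$ candidates}
    \State Compute two pivots on $K_j$ by Lemma~\ref{lem:pivots} and broadcast them in $K_j$
    \State Count the candidates below the lower pivot and those between the pivots
    \State Abort unless the pivots enclose the target and at most $N_{j+1}$ candidates\label{line:abort1}
    \State Discard the candidates outside the pivots and update the rank
  \EndIf
  \State Abort if some component of $K_j-K_{j+1}$ holds two or more candidates\label{line:abort2}
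  \State Move every candidate up until it is in $K_{j+1}$\label{line:move}
\EndFor
\State After the loop or an abort, send all candidates to the anchor\label{line:collect}
\State The anchor determines the target and broadcasts its priority in $G$
\end{algorithmic}
\end{algorithm}

\subsection{Results}

If two tags coincide, which has probability at most $m^{-2}$, we will use a worst-case time bound.
Otherwise the order of the elements does not depend on their placement.

\begin{lemma}\label{lem:abort}
For any fixed distinct tags, the probability that phase $j$ is reached and aborts is $O(N_j^{-1.9})$.
\end{lemma}

\begin{proof}
The candidate set depends on the placement, so we take a union bound over its possible values.
At most $N_j^2$ sets satisfy (a).
Fix such a set with more than $N_{j+1}$ elements.
The positions that (b) prescribes for its elements are independent and identically distributed.
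Moreover, $10N_j^{0.9}+1\le N_{j+1}$ because $N_j>c_0$.
By Lemma~\ref{lem:pivots}, the pivot computation run on this set fails the test in line~\ref{line:abort1} with probability at most $8\exp(-N_{j+1}^{0.03}/2)$.
The sum over all sets is $O(N_j^{-2})$.

In line~\ref{line:abort2}, all candidates belong to a fixed set of at most $2N_{j+1}$ elements around the target.
An abort implies that two elements of this set were originally placed in the same component of $G-K_{j+1}$.
Each such component has fewer than $n/N_{j+1}^4$ nodes.
So the probability is at most $2N_{j+1}^2\cdot N_{j+1}^{-4}=2N_j^{-1.9}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A phase that does not abort restores the invariant, and the target is never discarded.
Hence the output is correct.

Phase $j$ takes $O(h(N_j^4))$ rounds, and none if $K_j$ is a single node.
Indeed, it consists of the pivot computation, a constant number of broadcasts and aggregations on $K_j$, and line~\ref{line:move}, where the candidates use edge-disjoint paths.
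Every phase has $M_i<N_j^4\le M_{i+1}$ for some $i\ge0$.
Since $0.95^{14}<1/2$, each $i$ occurs for at most $14$ phases.
If $M_{i+1}\le m$, we charge these phases to the term $h(M_{i+1})$ of $\Phi$.
At most three other values of $i$ occur, because $N_j^4\le m^4$, and we charge them to $D$.
So the loop always takes $O(\Phi)$ rounds.

By pipelining, line~\ref{line:collect} collects $N$ candidates in $O(D+N/b)$ rounds.
Without an abort we have $N\le\max\{2bD,c_0\}$, and this is $O(D)$.
An abort in phase $j$ adds $O(N_j)$ rounds.
By Lemma~\ref{lem:abort}, the expected addition is $O(m^{-2}\cdot m+\sum_jN_j^{-0.9})=O(1)$, where the sum runs over the phases of the loop.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that \proto{} is optimal on every tree.

\begin{theorem}\label{thm:lower}
Let $c$ be a constant and let $G$ be a tree rooted at a centroid.
Every $T$-round protocol with bounded error for $k$-selection of randomly placed elements on $G$ that uses messages of $B\le b(\log 2m)^c$ bits satisfies $T=\Omega(\Phi)$.
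The hidden constant depends only on $c$.
\end{theorem}

The idea is as follows.
The position of the target is shifted by random fluctuations in every part of the network.
Suppose that two sets of nodes, neither of them too small, are at distance $h$.
For about $h/2$ rounds no node hears from both, so no node knows which of its elements are close to the target.
The messages of these rounds then say almost nothing about a short range of priorities around the target.
This range is a fresh, smaller instance on the \emph{whole} network, so we can continue with a different pair of sets.
Before each step we contract the tree to a core, which keeps the number of messages small.

Throughout this section, $L_0$ is a sufficiently large absolute integer constant, and all messages have at most $B$ bits.

\subsection{The Hard Distribution}

A \emph{weighted network} is a connected graph whose nodes have masses $\mu_v>0$ with sum $1$.
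The input of node $v$ is a sequence $X_v=(X_{v,1},X_{v,2},\dots)$, where $X_{v,j}$ is its number of elements with priority $j$.
All $X_{v,j}$ are independent, and $X_{v,j}$ is Poisson with mean $\mu_v$.
Let
\[
Y_j=\sum_vX_{v,j},\qquad S_j=Y_1+\dots+Y_j,\qquad Q_k=\min\{j: S_j\ge k\}.
\]
So $Q_k$ is the $k$th smallest priority.
A \emph{$k$-protocol} is a protocol in which every node reads a fixed finite prefix of its input.
It \emph{succeeds} if all nodes output $Q_k$.

\begin{lemma}\label{lem:poisson}
Let $L_0\le k\le m/4$.
A $T$-round selection protocol with bounded error on a network $G$ yields a $T$-round $k$-protocol on $G$, with all masses equal to $1/n$, that succeeds with probability at least $0.6$.
\end{lemma}

\begin{proof}
Run the protocol on the elements with priority at most $2k$.
Given $Y_1,\dots,Y_{2k}$, these elements are placed independently and uniformly.
By Chebyshev's inequality, their number lies in $[k,4k]$ with probability $1-O(1/k)$, and in this case the input is legal.
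On other inputs we cut the protocol off at $T$ rounds and $B$ bits per message.
\end{proof}

For a rooted tree $G$, we turn $K(N)$ into a weighted network.
Every node of $G$ gives mass $1/n$ to the first node of $K(N)$ on its path to the anchor.

\begin{lemma}\label{lem:contract}
Let $N'\le N$.
A $k$-protocol on $K(N)$ yields a $k$-protocol on $K(N')$ with the same number of rounds and the same success probability.
\end{lemma}

\begin{proof}
Each node of $K(N')$ simulates the nodes of $K(N)$ whose mass it has taken over.
It hands each of its elements to one of them, chosen with probability proportional to the mass.
This splits its Poisson variables into independent Poisson variables with the right means.
Only the edges of $K(N')$ need real messages.
\end{proof}

The next lemma says that $Q_r$ cannot be predicted without the inputs of any given set of moderate mass.

\begin{lemma}\label{lem:spread}
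Let $L\ge L_0$ and $L^{16}/3\le r\le L^{16}$ be integers.
Let $\mathcal E_r$ be the event that $r/2+1<Q_r\le2r$ and $Y_{Q_r}\le L/2$.
Then $\Pr[\mathcal E_r]\ge1-L^{-2}$.
Moreover, for every set $A$ of nodes with mass at least $1/L$ and every $j$,
\[
\Pr\big[\mathcal E_r\text{ and }Q_r=j\ \big|\ (X_v)_{v\notin A}\big]\le2L^{-13/2}.
\]
\end{lemma}

\begin{proof}
The variable $S_j$ is Poisson with mean $j$.
By Chebyshev's inequality, the bounds on $Q_r$ fail with probability $O(1/r)$.
Since $\E[2^{Y_j}]=e$, the probability that $Y_j>L/2$ for some $j\le2r$ is at most $2er\,2^{-L/2}$.
This proves the first claim.

For the second claim we may assume $j-1>r/2$.
The event implies $r-L/2\le S_{j-1}\le r-1$.
Given the inputs outside $A$, the variable $S_{j-1}$ is a constant plus a Poisson variable with mean $\lambda\ge(j-1)/L\ge L^{15}/6$.
Such a variable takes each value with probability at most $\lambda^{-1/2}$.
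So the event has conditional probability at most $(L/2)\sqrt6\,L^{-15/2}\le2L^{-13/2}$.
\end{proof}

\subsection{Eliminating Rounds}

The following lemma is the main step. It holds in arbitrary graphs.

\begin{lemma}\label{lem:elim}
Let $L\ge L_0$ and $h\ge1$ be integers, and let $\tau=\lceil h/2\rceil$.
Consider a weighted network with $f$ edges such that $2f\tau(B+1)\le L^3$.
Suppose that it contains two sets $A,A'$ of nodes, each with mass at least $1/L$, at distance at least $h$.
Suppose further that for some $k\in[L^{16}/2,L^{16}]$ there is a $T$-round $k$-protocol with success probability $s>1/L$.

Then $T\ge\tau$, and for some $k'\in[L/2,L]$ there is a $(T-\tau)$-round $k'$-protocol on the same network with success probability at least $s-1/L$.
\end{lemma}

\begin{proof}
By fixing the random bits, we may assume that the protocol is deterministic and succeeds with probability at least $s$.
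Since $2(\tau-1)<h$, the ball of radius $\tau-1$ around any node misses $A$ or misses $A'$.
If $T\le\tau-1$, the output of a node depends only on the inputs in this ball.
Lemma~\ref{lem:spread} with $r=k$ then gives $s\le L^{-2}+2L^{-13/2}\le1/L$, a contradiction.
So $T\ge\tau$.

\medskip\noindent\emph{Step 1: The transcript keeps the inputs independent.}
Let $\Pi$ be the transcript of the first $\tau$ rounds on all edges, where silence counts as a message.
Let $\Pi_v$ consist of the messages that $v$ sends in rounds $1,\dots,\tau$ and those that it receives in rounds $1,\dots,\tau-1$.
Then $\Pi_v$ depends only on the inputs within distance $\tau-1$ of $v$.
Each of the $2f\tau$ messages has at most $2^{B+1}$ values and occurs in at most two of the $\Pi_v$.
Hence the entropies satisfy
\begin{equation}\label{eq:entropy}
\sum_vH(\Pi_v)\le2L^3.
\end{equation}

For a transcript $\pi$, let $R_v(\pi_v)$ be the set of inputs on which $v$ sends the outgoing messages of $\pi_v$ when it is given the incoming ones.
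By induction on the rounds, $\Pi=\pi$ holds if and only if $X_v\in R_v(\pi_v)$ for all $v$.
Given $\Pi=\pi$, the inputs are therefore independent, and $X_v$ has its original law conditioned on $R_v(\pi_v)$.
This law depends only on $\pi_v$, so it is also the law of $X_v$ given $\Pi_v=\pi_v$.
The inputs remain independent if we also condition on all prefixes $X_{v,\le j}$ for a fixed $j$.

\medskip\noindent\emph{Step 2: Little is revealed about the relevant window.}
Let $W_{v,j}=(X_{v,j+1},\dots,X_{v,j+2L})$.
Let $g_{v,j}\ge0$ be the Kullback--Leibler divergence of the law of $W_{v,j}$ given $(\Pi_v,X_{v,\le j})$ from its unconditional law.
This is a random variable determined by $(\Pi_v,X_{v,\le j})$.
The window is independent of the prefix, so the chain rule for mutual information gives
\[
\E[g_{v,j}]=I(W_{v,j};\Pi_v\mid X_{v,\le j})=\sum_{i=j+1}^{j+2L}I(X_{v,i};\Pi_v\mid X_{v,<i}).
\]
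Each index $i$ lies in at most $2L$ windows, and $\sum_iI(X_{v,i};\Pi_v\mid X_{v,<i})\le H(\Pi_v)$.
With~\eqref{eq:entropy} we obtain $\sum_{v,j}\E[g_{v,j}]\le4L^4$.

Let $J=Q_{k-L}$ and $\mathcal E=\mathcal E_{k-L}$.
Each $g_{v,j}$ is a function of the inputs outside $A$ or a function of the inputs outside $A'$.
Conditioning on these inputs and applying Lemma~\ref{lem:spread} to each term yields
\begin{equation}\label{eq:divergence}
\E\Big[\one_{\mathcal E}\sum_vg_{v,J}\Big]
=\sum_{v,j}\E\big[g_{v,j}\one_{\mathcal E}\one_{J=j}\big]
\le2L^{-13/2}\cdot4L^4=8L^{-5/2}.
\end{equation}

\medskip\noindent\emph{Step 3: Fixing the past.}
Let $Z=(\Pi,J,(X_{v,\le J})_v)$, and note that $Z$ determines $\mathcal E$.
The event $J=j$ is determined by the prefixes of length $j$.
So conditioning on $Z=(\pi,j,x)$ is the same as conditioning on $\Pi=\pi$ and $X_{v,\le j}=x_v$ for all $v$.
By Step~1, the windows $W_{v,j}$ are then independent, and their joint law has divergence $\sum_vg_{v,j}$ from the law of fresh Poisson windows.
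Let $\Delta(Z)$ be the total variation distance between these two laws.
Pinsker's inequality, Jensen's inequality and~\eqref{eq:divergence} give $\E[\one_{\mathcal E}\Delta(Z)]\le2L^{-5/4}$.

Let $s(Z)$ be the success probability given $Z$. Then
\[
\E\big[\one_{\mathcal E}\,(s(Z)-\Delta(Z))\big]\ge s-L^{-2}-2L^{-5/4}>0.
\]
So we can fix a value $z=(\pi,j,x)$ for which $\mathcal E$ holds and $s(z)-\Delta(z)\ge s-L^{-2}-2L^{-5/4}$.
Let $k'=k-S_j$, which is determined by $z$.
From $S_{j-1}<k-L\le S_j$ and $Y_j\le L/2$ we get $L/2\le k'\le L$.

\medskip\noindent\emph{Step 4: The new protocol.}
On input $X'_v$, node $v$ builds a sequence $X_v$ without any communication.
The first $j$ entries are $x_v$, and the next $2L$ entries are $X'_{v,1},\dots,X'_{v,2L}$.
It samples the remaining entries from their law given $\Pi_v=\pi_v$ and the entries chosen so far.
If this condition has probability zero, it uses zeros.
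The nodes then run rounds $\tau+1,\dots,T$ of the old protocol as if the first $\tau$ rounds had produced $\pi$.
Finally they subtract $j$ from their outputs.

If the first $2L$ entries of $X'$ had the law of the windows given $Z=z$, then by Step~1 the constructed input would have the law of $X$ given $Z=z$.
All nodes would then output $Q_k(X)-j$ with probability $s(z)$.
Under the true law of $X'$, they do so with probability at least $s(z)-\Delta(z)$.
Moreover, $Q_k(X)-j=Q_{k'}(X')$ whenever $X'$ has at least $L$ elements with priority at most $2L$.
By a Chernoff bound, this condition fails with probability at most $e^{-L/4}$.
The total loss is $L^{-2}+2L^{-5/4}+e^{-L/4}\le1/L$.
\end{proof}

\subsection{Results}

\begin{lemma}\label{lem:diameter}
On every network, a $T$-round selection protocol with bounded error satisfies $T\ge D/2$.
\end{lemma}

\begin{proof}
Take $k=1$ and a single element whose priority is uniform in $\{1,2\}$.
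Wherever it is placed, some node is at distance at least $D/2$ from it.
If $T<D/2$, this node is correct with probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $M_0>m$, then $\Phi=D$ and Lemma~\ref{lem:diameter} suffices.
Otherwise let $i_1$ be the largest index with $M_{i_1}\le m$.
Let $i_0\ge0$ be the smallest index with $M_{i_0}\ge\max\{L_0,2BD\}$.
We first show that
\begin{equation}\label{eq:sum}
T\ge\frac18\sum_{i=i_0}^{i_1-5}h(M_i).
\end{equation}
We may assume that the sum is not empty.
Apply Lemma~\ref{lem:poisson} with $k=M_{i_1-1}\le\sqrt m\le m/4$.
Then go through $i=i_1-5,\,i_1-9,\dots$ as long as $i\ge i_0$ and $h(M_i)\ge1$.
For each such $i$, let $L=M_i$, pass to $K(L)$ by Lemma~\ref{lem:contract}, and apply Lemma~\ref{lem:elim} with $h=h(L)$.
Its assumptions hold for the following reasons.
\begin{itemize}
\item Since $L^{16}=M_{i+4}$, the current rank lies in $[L^{16}/2,L^{16}]$.
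\item The core has $f\le LD$ edges and $\tau\le D$. As $L\ge2BD$, we get $2f\tau(B+1)\le4BD^2L\le L^3$.
\item Let $A$ consist of a deepest node $u$ of $K(L)$. It carries the mass of its whole subtree in $G$, which is at least $1/L$.
Let $w$ be the child of the anchor whose subtree contains $u$, and let $A'$ consist of the nodes of $K(L)$ outside the subtree of $w$.
Since the anchor is a centroid, $A'$ has mass at least $1/2$.
The distance between $A$ and $A'$ is $h(L)$.
\item The success probability always remains at least $0.6-\sum_{i\ge i_0}1/M_i\ge1/2>1/L$.
\end{itemize}
The step for $i$ removes at least $h(M_i)/2$ rounds, and the number of rounds never becomes negative.
We use every fourth index from the top and $h$ is nondecreasing, so~\eqref{eq:sum} follows.

The five largest scales contribute at most $5D$ to $\Phi$.
By Lemma~\ref{lem:diameter}, we therefore have $D+\sum_{i=i_0}^{i_1}h(M_i)=O(T)$.
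It remains to account for the indices below $i_0$.
Note that $M_i\ge2BD$ as soon as $(2bD)^{2^i-1}\ge(\log2m)^c$.
If $2bD\ge\log2m$, or if $m$ is bounded by a constant, then $i_0=O(1)$ and these indices contribute $O(D)$.
Otherwise $i_0\le\log\log\log m+O(1)$ and $i_1\ge\log\log m-\log\log\log m-O(1)$.
For large $m$ this gives $i_1\ge2i_0$, and hence $\sum_{i<i_0}h(M_i)\le\sum_{i=i_0}^{i_1}h(M_i)$ by monotonicity.
In all cases $\Phi=O(T)$.
\end{proof}

The theorem remains true if the list is promised to have exactly $m$ elements.
In $O(D)$ rounds the nodes can count their elements and fill the list up with randomly placed elements of maximum priority, passing only the numbers of new elements down the tree.
The proof of Lemma~\ref{lem:diameter} also works for a list that is filled up in this way, so the additional rounds change $T$ only by a constant factor.

\section{Consequences}\label{sec:consequences}

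\subsection{Trees of Logarithmic Height}

The aggregation tree of \textsc{KSelect} has height $O(\log n)$ and at most two children per node~\cite[Lemma~2.2(i)]{FS19}.
These two properties do not determine the complexity of selection.

\begin{corollary}\label{cor:examples}
Let $n\le m\le\mathrm{poly}(n)$ and $b\le\mathrm{polylog}(n)$.
The optimal expected number of rounds for $k$-selection of randomly placed elements is
\begin{enumerate}
\item[(1)] $\Theta(\log n)$ on the complete binary tree,
\item[(2)] $\Theta(\log n\log\log n)$ on a family of binary trees of height $O(\log n)$, and
\item[(3)] $\Theta(\log n\log\log\log n)$ on a family of trees of height $O(\log n)$ and unbounded degree.
\end{enumerate}
On the trees in (2), reaching $O(\log n)$ rounds requires raising $b$ to $n^{\Omega(1)}$.
\end{corollary}

\begin{proof}
We evaluate $\Phi$. In each case the anchor is a centroid and $D=\Theta(\log n)$.

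(1) Here $h(N)\le\log N$, and $\sum_{M_i\le m}\log M_i\le2\log m$.

(2) Join the roots of two complete binary trees of height $\ell$ by a path with $2\ell$ edges, and let the middle of the path be the anchor.
Then $h(N)=\Theta(\log n)$ for all $N\ge4$.
Hence $\Phi=\Theta(\log n\cdot\log(2+\log_{2bD}m))$ for every $b$, which also gives the last claim.

(3) Let $n$ be large and $s=\lfloor\frac12\log\log n\rfloor$.
For $t=1,\dots,s$, attach to the anchor a path with $\lceil(\log n)/t\rceil$ edges, and attach $\lceil n^{1-2^{-t}}\rceil$ leaves to its far end.
All remaining nodes are leaves at the anchor.
Path $t$ lies in $K(N)$ if $N\ge n^{2^{-t}}$, and it meets $K(N)$ only in the anchor if $N<n^{2^{-t}}/2$.
The scales grow by squaring.
So the $t$th largest scale not exceeding $m$ contributes $\Theta((\log n)/t)$ for $t<s$.
The next $O(1)$ scales contribute $O(\log n)$, and the others contribute nothing.
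The sum is $\Theta(\log n\log s)$.
\end{proof}

\subsection{General Networks}

\begin{theorem}\label{thm:general}
Consider $k$-selection of randomly placed elements on a fixed connected network.
\begin{enumerate}
\item[(1)] With $b$ words per message, $O(D\log(2+\log_{2bD}m))$ expected rounds suffice.
For all $D\ge3$ and $n\ge2D$, some tree with these parameters needs this many rounds, up to a constant factor.
\item[(2)] On every network, a protocol with bounded error and $B$-bit messages needs $\Omega(D\log(2+\log_{2nB}m))$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Run \proto{} on a breadth-first spanning tree, whose diameter lies between $D$ and $2D$.
For the lower bound, take a path with $D-2$ edges and distribute the remaining nodes evenly as leaves over its two ends.
Then $h(4)\ge(D-2)/2$ with respect to a centroid, and Theorem~\ref{thm:lower} applies.

(2) Let $M'_i=\max\{L_0,2nB\}^{2^i}$, and let $i_1$ be the largest index with $M'_{i_1}\le m$.
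If there is no such index or if $i_1<5$, use Lemma~\ref{lem:diameter}.
Otherwise apply Lemma~\ref{lem:poisson} with $k=M'_{i_1-1}$, and then Lemma~\ref{lem:elim} with $L=M'_{i_1-5},M'_{i_1-9},\dots$, always on $G$ itself.
For $A$ and $A'$ take two single nodes at distance $D$.
Their mass is $1/n\ge1/L$, and $2f\tau(B+1)\le2n^3B\le L^3$.
As before, the success probability stays above $1/2$.
Each of the $\Omega(i_1)$ steps removes at least $D/2$ rounds.
\end{proof}

\begin{corollary}
For randomly placed elements, the following holds.
\begin{enumerate}
\item[(1)] On fixed networks of bounded degree with $\mathrm{polylog}(m)$-bit messages, selection in $O(\log n)$ rounds with bounded error is possible only if $m\le\mathrm{poly}(n)$.
\item[(2)] Let $\varepsilon>0$ be a constant, $b=1$ and $m\ge\max\{4,2^{(\log n)^{1+\varepsilon}}\}$.
Then the optimal expected number of rounds is $\Theta(D\log\log m)$ on every connected network.
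\end{enumerate}
\end{corollary}

\begin{proof}
In (1) we have $D=\Omega(\log n)$.
So Theorem~\ref{thm:general}(2) forces $m\le(2nB)^{O(1)}$, and hence $m\le\mathrm{poly}(n)$.
In (2) we have $\log(2nB)=O((\log m)^{1/(1+\varepsilon)})$, so the two bounds of Theorem~\ref{thm:general} agree.
\end{proof}

\section{Conclusion}

We determined the expected round complexity of selecting among randomly placed elements on every tree, for all $m\ge n$ and every number of words per message.
It depends on the tree only through its diameter and the heights of its cores at doubly exponentially spaced scales.

For general graphs and $m=\mathrm{poly}(n)$, the bounds of Theorem~\ref{thm:general} can differ by a factor of $\log\log n$.
Lemma~\ref{lem:elim} does not need a tree.
What is missing is a substitute for the cores, since candidates in a general graph can be gathered in many different places.
It would also be interesting to find, for every tree, the optimal time bound that holds with high probability.

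\appendix

\section{Cores of the Aggregation Tree}\label{app:ldb}

The aggregation tree of~\cite{FS19} is defined as follows.
Each of $\nu$ processes draws an independent uniform label $x\in[0,1)$.
It creates a \emph{left} node at $x/2$, a \emph{middle} node at $x$ and a \emph{right} node at $(x+1)/2$.
The parent of a right node is its middle node, and the parent of a middle node is its left node.
The parent of a left node is the nearest node with a smaller label.
The node with the smallest label is the anchor.
We regard the result as a tree with $n=3\nu$ nodes, over which the elements are placed uniformly.
We use the fact that its height is $O(\log\nu)$ with probability $1-\nu^{-\Omega(1)}$~\cite[Corollary~A.4]{FS19}.

\begin{theorem}
Let $n\le m\le\mathrm{poly}(n)$ and $b=1$.
With probability $1-o(1)$ over the labels, this tree has $\Phi=O(\log n)$.
In that case \proto{} takes $O(\log n)$ expected rounds on it.
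\end{theorem}

\begin{proof}
Let $\gamma=C(\log n)/n$ for a large constant $C$.
By Chernoff bounds, with probability $1-o(1)$ every subinterval of $[0,1)$ of length $\lambda\ge\gamma$ contains $\Theta(\lambda n)$ middle nodes, and at least one.
Assume that this holds and that the height is $O(\log n)$.

Right nodes are leaves.
From any other node, the path to the anchor consists of steps that halve the label and of runs of steps to the nearest smaller label.
A run stops at the first middle node, so it lowers the label by at most $\gamma$.
If the path from $x$ reaches $y$ after $s$ halvings, then $2^{-s}x-2\gamma\le y\le2^{-s}x$.
Hence the left and middle descendants of $y$ lie in the intervals $[2^sy,\,2^sy+2^{s+1}\gamma]$ with $2^sy<1$.
These intervals contain $O(\gamma n/y)$ left and middle nodes in total.
Adding the right children of the middle nodes at most doubles this number.
So all left and middle nodes of $K(N)$ have labels below $y_N=C'N\gamma$, for a constant $C'\ge1$.

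We claim that $h(N)=O(\log N+\log\log n)$ for all scales $N=M_i\le m$, with probability $1-o(1)$.
If $y_N\ge1/2$, this follows from the height bound.
Otherwise $N<n$, so $K(N)$ contains no right node and lies in $[0,y_N)$.
The nodes in this interval are created by the $\nu'=\Theta(N\log n)$ processes with labels in $[0,2y_N)$.
Given $\nu'$, dividing their labels by $2y_N$ gives a random aggregation tree for $\nu'$ processes.
Its nodes below $1/2$ correspond exactly to our nodes below $y_N$, and they have the same parents.
The height bound for this smaller tree gives $h(N)=O(\log\nu')$, except with probability $(\log n)^{-\Omega(1)}$.
A union bound over the $O(\log\log n)$ scales proves the claim.

Summing over the scales gives $\Phi=O(\log n+\log m+(\log\log n)^2)=O(\log n)$.
Theorem~\ref{thm:upper} holds for every choice of the anchor, so the time bound follows.
\end{proof}

\end{document}
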